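# Equivalence of Isotropic Gaussian Fields on Metric Graphs under Polyharmonic Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

A completely monotonic profile, composed with the squared polyharmonic distance of integer order $p$, defines an isotropic Gaussian field on any finite connected metric graph. The order $p=1$ gives the resistance-metric models. We determine when two such fields have equivalent laws. The classification holds on every graph other than a cycle, for all profiles whose mixing measure has a power expansion at infinity, except for one logarithmic case at $p=1$. On these graphs, for the Matérn profile and $p\ge2$, variance and range are both microergodic exactly when the smoothness lies in a closed window. The window is $[p-\frac34,p-\frac14]$ if the graph has no leaf, and its lower end drops to $\max\{1,\frac{2p-1}4\}$ otherwise. Finally, on every graph and under a moment condition on the mixing measure, we identify the reproducing kernel Hilbert space and show that the isotropic field is equivalent to a Markov field. For $p\le2$, the latter can be taken to be a Whittle–Matérn field.

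## 1 Introduction

Data collected along rivers and roads are often modelled by a Gaussian field on a metric graph. In many applications the network is fixed and a single realisation is observed, so that more data means denser sampling. What can be learnt in this regime is governed by the equivalence of Gaussian measures (Ibragimov and Rozanov, 1978; Stein, 1999). Models with equivalent laws cannot be told apart consistently, and they give asymptotically the same predictions. A parameter is called *microergodic* if different values always give orthogonal laws.

Two constructions of such fields are in common use. The first solves a stochastic differential equation and gives the Whittle–Matérn fields (Bolin et al., 2024) and their intrinsic versions (Bolin et al., 2026). Whittle–Matérn covariances share an eigenbasis, and Bolin et al. (2023a, Proposition 2) used it to find their equivalence classes. The second construction composes a completely monotonic profile with a variogram. Anderes et al. (2020) did this with the resistance metric, and other distances have been proposed by Bolin and Simas (2026) and Alegría (2026). Filosi et al. (2026) obtained differentiable fields, with covariance $\psi(d_p^2)$, from the polyharmonic distances

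$$
d_p^2(x,y)=\gamma_p(x,y)=\sum_{k\ge1}\frac{(\phi_k(x)-\phi_k(y))^2}{\lambda_k^p},\qquad p\in\mathbb N^+, \tag{1}
$$

where $(\lambda_k,\phi_k)$ are the eigenpairs of the Kirchhoff Laplacian with $\lambda_k>0$. They asked how $p$ and $\psi$ can be inferred from data. They also related their auxiliary process to the Whittle–Matérn fields, noting that this relation does not concern the isotropic field itself. Isotropic covariances on a general graph come with no common eigenbasis or Fourier transform. To our knowledge, their equivalence classes have not been described even for $p=1$.

In this paper, we describe these classes on every graph other than a cycle (Theorem 3.1). The result covers all integer orders and all profiles whose mixing measure has a power expansion at infinity, apart from one logarithmic case at $p=1$. It includes the Matérn, powered exponential and Cauchy families. The class of a model is determined by $p$ and by an explicit finite list of coefficients of $\psi$ at the origin.

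The answer differs from the Euclidean one. Consider a Matérn field with variance $\sigma^2$, inverse range $\kappa$ and given smoothness $\nu$ on a bounded Euclidean domain. In dimension at most three, only $\sigma^2\kappa^{2\nu}$ is microergodic (Zhang, 2004). The two parameters separate in dimension four and above (Anderes, 2010; Pillai, 2026). A graph is one-dimensional, and for the resistance metric we recover Zhang's rule. For $p\ge2$ there are three regimes:

- below an explicit window of values of $\nu$, Zhang's rule holds;
- inside the window, $\sigma$, $\kappa$ and $\nu$ are all microergodic;
- above it, the class is determined by $\sigma^2\kappa^2/(\nu-1)$, so that even $\nu$ is lost.

The window widens as soon as the graph has one leaf.

We also compare the two constructions. Suppose that the mixing measure has a finite moment of order $3/2$ if $p=1$, or of order $7/4$ if $p=2$. Then, on every graph, the isotropic field is equivalent to a Whittle–Matérn field (Theorem 4.2). This applies to the exponential model in the resistance metric. Although isotropy and the Markov property are in general incompatible (Bolin et al., 2023b), they are therefore compatible up to an equivalent change of measure. For $p\ge3$ and a moment of order $p-\frac14$, the same holds with a Markov field that obeys fewer conditions at the branching points (Theorem 4.1).

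The proofs of orthogonality use quadratic variations of high-order increments, as in Istas and Lang (1997) and Anderes (2010). The main work is in proving equivalence. It rests on a Hilbert–Schmidt estimate for $e^{-2t\gamma_p}-2e^{-t\gamma_p}$ which holds up to the vertices, including the leaves, where the polyharmonic geometry degenerates.

Section 2 recalls the background. Section 3 states the classification, and Section 4 the comparison with Markov fields. Section 5 gives examples and Section 6 concludes. Appendix A describes the local geometry of $\gamma_p$, Appendix B contains the technical estimates, and Appendix C proves the main results.

## 2 Mathematical background

### 2.1 Metric graphs and Kirchhoff conditions

Throughout, $G=(V,E)$ is a finite connected metric graph, with edge lengths $l_e$, total length $|G|$ and shortest-path distance $d$. Subdividing an edge changes none of the fields below, so we assume that $G$ has no loops or multiple edges. A *leaf* is a vertex of degree one, and a *branching point* is a vertex of degree at least three. The graph is a *cycle* if all its vertices have degree two.

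A function satisfies the *Kirchhoff condition of order $j$* at a vertex if its exiting derivatives of order $j$ coincide (for $j$ even) or sum to zero (for $j$ odd).

**Definition 2.1.** Fix $p\in\mathbb N^+$ and let $W=\bigoplus_{e\in E}H^p(0,l_e)$.

- $\mathcal K$ is the subspace of $W$ defined by the Kirchhoff conditions of orders $0,\dots,p-1$ at every vertex.
- $\mathcal A$ is defined in the same way, except that the conditions of order at least two are dropped at the branching points.

Both subspaces are closed. They coincide exactly when $p\le2$ or $G$ has no branching point.

### 2.2 Polyharmonic distances and isotropic processes

Let $L$ be the Kirchhoff Laplacian. Its eigenvalues satisfy $\lambda_k\asymp k^2$ (Berkolaiko and Kuchment, 2013). Its normalised eigenfunctions are sinusoids on each edge, so $\|\phi_k^{(j)}\|_\infty\lesssim k^j$. Put

$$
g_p(x,y)=\sum_{k\ge1}\lambda_k^{-p}\phi_k(x)\phi_k(y).
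$$

We use the following facts from Filosi et al. (2026, Section 3). The reproducing kernel Hilbert space (RKHS) of $1+g_p$ is $\mathcal K$, with squared norm $|G|^{-2}(\int f)^2+\int(f^{(p)})^2$. This norm is equivalent to that of $W$. The function $\gamma_p$ is positive off the diagonal, $\gamma_1$ is the resistance metric, and

$$
\gamma_p(x,y)=\max\Big\{(f(x)-f(y))^2:\ f\in\mathcal K,\ \int_G(f^{(p)})^2\le1\Big\}. \tag{2}
$$

A *profile* is a non-constant function $\psi(s)=\int_{[0,\infty)}e^{-st}\mu(\mathrm dt)$, where the *mixing measure* $\mu$ is finite and positive. We write

$$
C_t=e^{-t\gamma_p},\qquad C=\psi(\gamma_p)=\int C_t\,\mu(\mathrm dt).
$$

These kernels are covariances by Schoenberg's theorem. The law of the centred Gaussian field with covariance $C$ is denoted by $\mathbb P_{p,\psi}$.

### 2.3 Equivalence of Gaussian measures

For finitely supported signed measures $u,u'$ and a kernel $F$, write $F[u,u']=\iint F\,\mathrm du\,\mathrm du'$ and $F[u]=F[u,u]$. Let $\mathcal H_C$ be the RKHS of a covariance $C$, with norm $\|\cdot\|_C$. We recall three facts from Aronszajn (1950).

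- $\|f\|_C\le M$ if and only if $u(f)^2\le M^2C[u]$ for all $u$.
- $\mathcal H_{\tilde C}\subseteq\mathcal H_C$ if and only if $cC-\tilde C$ is positive semidefinite for some $c$. The inclusion is then continuous.
- Products of elements of $\mathcal H_C$ and $\mathcal H_{\tilde C}$ belong to $\mathcal H_{C\tilde C}$.

The space $\mathcal H_C\otimes\mathcal H_C$ is an RKHS on $G\times G$. It consists of the kernels of the Hilbert–Schmidt operators on $\mathcal H_C$.

**Theorem 2.1** (Feldman–Hájek; see Bogachev, 1998, Sections 2.7 and 6.4). *Two centred Gaussian laws with continuous covariances $C,\tilde C$ are either equivalent or orthogonal. They are equivalent if and only if $\mathcal H_C=\mathcal H_{\tilde C}$ as sets and $C-\tilde C\in\mathcal H_C\otimes\mathcal H_C$.*

The last condition implies $\mathcal H_{\tilde C}\subseteq\mathcal H_C$. To prove equivalence, it is thus enough to show that $C-\tilde C$ lies in both tensor squares.

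## 3 Classification of isotropic fields

### 3.1 Definitions and main result

**Definition 3.1.** A profile is *regular* if there are coefficients $c_\theta=c_\theta(\psi)$, $\theta>0$, with the following property. For every $N>0$, only finitely many $c_\theta$ with $\theta\le N$ are non-zero, and the signed measure

$$
\mu(\mathrm dt)-\sum_{\theta\le N}c_\theta\,t^{-\theta-1}\mathbf 1_{\{t\ge1\}}\mathrm dt
$$

has a finite absolute moment of order $N$. The *index* $\nu$ of $\psi$ is the least $\theta$ with $c_\theta\ne0$, and $\nu=\infty$ if there is none. The pair $(p,\psi)$ is a *regular model* if $\psi$ is regular and $(p,\nu)\ne(1,1)$.

Set $e_\theta(s)=\Gamma(-\theta)s^\theta$ for non-integer $\theta$, and $e_\theta(s)=(-1)^{\theta+1}s^\theta\log s/\theta!$ for integer $\theta$. The exponential integral $\int_1^\infty e^{-st}t^{-\theta-1}\mathrm dt$ differs from $e_\theta(s)$ by an entire function. Hence a regular profile satisfies

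$$
\psi(s)=\Pi_N(s)+\sum_{\theta\le N}c_\theta e_\theta(s)+o(s^N),\qquad s\to0^+, \tag{3}
$$

where $\Pi_N$ is a polynomial of degree at most $N$. We call $S(\psi)=-\Pi_1'(0)$ the *slope* of $\psi$. If $\nu>1$, then $S(\psi)=-\psi'(0^+)=\int t\,\mathrm d\mu>0$.

The exponential and Cauchy profiles are regular with $\nu=\infty$. The profile $e^{-\kappa s^\omega}$, $0<\omega<1$, is regular with index $\omega$, by the series for the stable density (Feller, 1971, Section XVII.6). Matérn profiles are treated below.

The graph and the order enter through the following constants. Let $b=\min\{2p-1,2\}$. Let $\beta=\min\{2p-1,4\}$ if $G$ has a leaf, and $\beta=b$ otherwise. Put

$$
\nu_c=\frac{2p-1}{b},\qquad \nu_+=\nu_c+\frac1{2b},\qquad \nu_-=\min\Big\{\nu_c-\frac1{2b},\ \frac{2p-1}\beta\Big\}.
$$

| | $b$ | $\beta$ | $\nu_-$ | $\nu_c$ | $\nu_+$ |
|---|---|---|---|---|---|
| $p=1$ | 1 | 1 | $1/2$ | $1$ | $3/2$ |
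| $p\ge2$, no leaf | 2 | 2 | $p-3/4$ | $p-1/2$ | $p-1/4$ |
| $p=2$, a leaf | 2 | 3 | $1$ | $3/2$ | $7/4$ |
| $p\ge3$, a leaf | 2 | 4 | $(2p-1)/4$ | $p-1/2$ | $p-1/4$ |

For a profile of index $\nu$, we set

$$
\nu_*=\min\{\nu,\nu_c\},\qquad\theta_*=\nu_*+\frac1{2b}.
$$

**Theorem 3.1** (Classification). *Assume that $G$ is not a cycle. Let $(p,\psi)$ and $(\tilde p,\tilde\psi)$ be regular models, and let $\nu$ be the index of $\psi$. Then $\mathbb P_{p,\psi}$ and $\mathbb P_{\tilde p,\tilde\psi}$ are equivalent if and only if the following three conditions hold:*

1. *$p=\tilde p$;*
2. *$c_\theta(\psi)=c_\theta(\tilde\psi)$ for every $\theta\le\theta_*$;*
3. *if $\nu\ge\nu_-$, then $S(\psi)=S(\tilde\psi)$.*

*Otherwise they are orthogonal. The conditions are sufficient also when $G$ is a cycle.*

The theorem reflects two sources of roughness. At lag $h$ inside an edge, the term $e_\theta$ of the profile contributes a variance of order $h^{b\theta}$ to high-order increments. The linear term contributes $h^{2p-1}$, because $\gamma_p$ is itself not smooth. Inside an edge, a contribution can be detected when it is at least of order $h^{1/2}$ times the leading one. At a leaf, the first source shrinks to $h^{\beta\theta}$, whilst the second keeps its size. For $p\ge2$, this can reveal a slope that is hidden everywhere else.

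### 3.2 The Matérn profile

Let $M_\nu(z)=2^{1-\nu}z^\nu K_\nu(z)/\Gamma(\nu)$, where $K_\nu$ is the modified Bessel function.

**Corollary 3.1.** *Assume that $G$ is not a cycle and that $p\ge2$. The covariances $\sigma^2M_\nu(\kappa d_p)$ and $\tilde\sigma^2M_{\tilde\nu}(\tilde\kappa d_p)$, with all parameters positive, give equivalent laws exactly in the following cases:*

1. *$\nu<\nu_-$, $\tilde\nu=\nu$ and $\tilde\sigma^2\tilde\kappa^{2\nu}=\sigma^2\kappa^{2\nu}$;*
2. *$\nu_-\le\nu\le\nu_+$ and $(\tilde\sigma,\tilde\kappa,\tilde\nu)=(\sigma,\kappa,\nu)$;*
3. *$\nu,\tilde\nu>\nu_+$ and $\tilde\sigma^2\tilde\kappa^2/(\tilde\nu-1)=\sigma^2\kappa^2/(\nu-1)$.*

The next result concerns the Matérn family of Anderes et al. (2020).

**Corollary 3.2.** *Assume that $G$ is not a cycle. Two covariances of the form $\sigma^2M_\omega(\kappa\gamma_1)$, with $0<\omega\le1/2$, give equivalent laws if and only if they share the values of $\omega$ and $\sigma^2\kappa^{2\omega}$.*

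## 4 Relation with Markov and Whittle–Matérn fields

Let $X_p$ be the centred Gaussian field whose RKHS is $\mathcal A$, with squared norm $\int f^2+\int(f^{(p)})^2$. This space is local, so $X_p$ is Markov by the criterion in Bolin et al. (2023b). The next theorem does not require a regular profile.

**Theorem 4.1.** *Let $G$ be any finite connected metric graph, and let $\psi$ be a profile with $\int t^{\nu_+}\mathrm d\mu<\infty$. Put $S=-\psi'(0^+)$. Then the RKHS of $\psi(\gamma_p)$ is $\mathcal A$, and $\mathbb P_{p,\psi}$ is equivalent to the law of $\sqrt{2S}\,X_p$.*

Filosi et al. (2026) showed by an example that Schoenberg's construction can destroy Kirchhoff conditions of order two. Under the moment assumption, Theorem 4.1 says exactly which vertex conditions survive for polyharmonic distances.

**Theorem 4.2.** *Let $U$ be the Whittle–Matérn field with covariance operator $\tau^{-2}(\kappa^2+L)^{-\alpha}$, where $\alpha\in\mathbb N^+$ and $\kappa,\tau>0$. Then $\mathbb P_{p,\psi}$ is equivalent to the law of $U$ provided that:*

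1. *$\alpha=p$;*
2. *$\int t^{\nu_+}\mathrm d\mu<\infty$ and $\tau^{-2}=-2\psi'(0^+)$;*
3. *$p\le2$, or $G$ has no branching point.*

*If $G$ is not a cycle and $(p,\psi)$ is a regular model, these conditions are also necessary.*

Equivalence implies that kriging under either law is asymptotically optimal under the other, along any dense sequence of sites (Stein, 1999, Chapter 4). It also allows the slope to be estimated from a Markov likelihood.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $\mathbf y_N$ collect the values of the isotropic field at any $N$ distinct sites. Let $\Sigma_N$ be the covariance matrix of $X_p$ at these sites, and put $\hat S_N=\mathbf y_N^\top\Sigma_N^{-1}\mathbf y_N/(2N)$. Then*

$$
\sqrt N\,(\hat S_N/S-1)\xrightarrow{\ \mathcal D\ }\mathcal N(0,2).
$$

*For $p\le2$, one may replace $X_p$ by the Whittle–Matérn field with $\alpha=p$, $\tau=1$ and any fixed $\kappa$.*

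## 5 Examples

**Example 5.1** (Exponential profile). On every graph, the field with covariance $\sigma^2e^{-\rho\gamma_1}$ is equivalent to each Whittle–Matérn field with $\alpha=1$ and $\tau^{-2}=2\sigma^2\rho$. The same holds for $\sigma^2e^{-\rho d_2^2}$ with $\alpha=2$. In contrast, on a graph with a branching point, the field with covariance $\sigma^2e^{-\rho d_3^2}$ is orthogonal to every Whittle–Matérn field of integer order.

**Example 5.2** (Estimating variance and range). Let $Y$ have covariance $\sigma^2(1+\kappa d_2)e^{-\kappa d_2}$, so that $p=2$ and $\nu=3/2$. By Lemma B.7, a difference of $Y$ of high enough order, taken at $x$ with step $h$, has variance asymptotic to

$$
\tfrac12B\,\sigma^2\big(\kappa^2+4\kappa^3a_2(x)^{3/2}\big)h^3,\qquad a_2(x)=\lim_{y\to x}\frac{\gamma_2(x,y)}{d(x,y)^2}.
$$

Here $B$ is an explicit constant. Unless $G$ is a cycle, $a_2$ is a known non-constant quadratic on each edge.

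Divide the squared differences by $h^3$ and average them over an interval inside an edge, using the grid in the proof of Lemma B.8. The covariance bound in that proof shows that the average has variance $O(h)$. Two intervals on which $a_2^{3/2}$ has different means then give consistent estimators of $\sigma^2\kappa^2$ and $\sigma^2\kappa^3$. Hence $\sigma^2$ and $\kappa$ can both be estimated from one realisation on part of one edge.

**Example 5.3** (One leaf). Take $p=3$ and $\nu=3/2$, and let $G$ consist of three paths joining two vertices. Then $\nu_-=9/4$, and only $\sigma^2\kappa^3$ is microergodic. Now attach one pendant edge, however short. Then $\nu_-=5/4$, and both $\sigma^2$ and $\kappa$ become microergodic.

## 6 Discussion and conclusions

For regular models on graphs other than cycles, we have found the invariants that decide equivalence. They are the order $p$, the coefficients $c_\theta$ with $\theta\le\theta_*$ and, when $\nu\ge\nu_-$, the slope. In particular, the whole profile cannot be estimated consistently from one realisation. For $p\le2$ and profiles satisfying the moment condition, dense sampling cannot even decide consistently between the isotropic and the Whittle–Matérn construction.

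We have not treated non-integer $p$ or $\alpha$. We have also given no necessary conditions on cycles, for profiles without an expansion, or in the logarithmic case $p=\nu=1$. Inside the Matérn window, optimal rates of estimation and the behaviour of the maximum likelihood estimator remain open.

## A Local geometry of $\gamma_p$

We write $\gamma=\gamma_p$. Implicit constants may depend on $G$, the orders, the profiles, the number of derivatives taken and a small parameter $\varepsilon>0$. For $x,y$ on one edge we have $d(x,y)\asymp|x-y|$. Any ball of radius $r$ has length $O(r)$.

A *cell* is a rectangle $e\times e'$ with $e\ne e'$, or one of the two triangles into which the diagonal cuts $e\times e$. The symbol $\partial^j$ denotes any partial derivative of total order $j$ within a cell.

We use the following form of *Markov's inequality*. If a polynomial of bounded degree is bounded by $M$ on a disc of radius $\asymp r$, then its derivatives of order $j$ are $O(Mr^{-j})$ within distance $O(r)$ of that disc. This follows by scaling from the equivalence of norms in finite dimension.

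Let $\delta(x)$ be the distance from $x$ to the nearest leaf, truncated at $1$, with $\delta=1$ if there is no leaf. Put

$$
m(x,r)=r^b(\delta(x)+r)^{\beta-b}.
$$

**Lemma A.1.**

*(a) The kernels $g_p$ and $\gamma$ are polynomials on each cell. On $e\times e$,*

$$
\gamma(x,y)=\Pi_e(x,y)+k_p|x-y|^{2p-1},\qquad k_p=\frac{(-1)^{p+1}}{(2p-1)!},
$$

*where the polynomial $\Pi_e$ vanishes on the diagonal. Moreover, $\gamma+2g_p$ is a polynomial on $e\times e$.*

*(b) We have $\gamma(x,y)\asymp m(x,d(x,y))$. If $d(x,y)\le r\lesssim1$, then $r^j|\partial^j\gamma(x,y)|\lesssim m(x,r)$.*

*(c) On each triangle, $\gamma=|x-y|^b\Lambda(x,y)$ with $\Lambda$ a polynomial. The function $a_p(x)=\Lambda(x,x)$ is the same for both triangles and is positive inside the edges. If $G$ is not a cycle, then $a_p$ has degree exactly $2p-2$ on every edge.*

*Proof.* (a) As distributions on the open rectangle $e\times e'$,

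$$
(-\partial_x^2)^pg_p=(-\partial_y^2)^pg_p=\mathbf 1_{\{e=e'\}}\delta_0(x-y)-|G|^{-1},
$$

where $\delta_0$ is the Dirac mass. If $e=e'$, subtract from $g_p$ the fundamental solution $-\frac12k_p|x-y|^{2p-1}$. What remains is annihilated by $\partial_x^{2p+1}$ and by $\partial_y^{2p+1}$, so it is a polynomial. Now use $\gamma(x,y)=g_p(x,x)+g_p(y,y)-2g_p(x,y)$.

(b) We apply (2). For $p=1$, the Cauchy–Schwarz inequality gives the upper bound, and the test function $\min\{d(x,\cdot),d(x,y)\}$ gives the lower bound.

Let $p\ge2$, and let $f\in\mathcal K$ satisfy $\int(f^{(p)})^2\le1$. Then $f'$ is uniformly bounded and vanishes at the leaves. Near a leaf, $|f'|\lesssim\delta^{1/2}$ if $p=2$, and $|f'|\lesssim\delta$ if $p\ge3$. Thus $|f'|\lesssim\delta^{(\beta-b)/2}$ everywhere. Integrating along a shortest path gives the upper bound.

By compactness, the lower bound need only be proved for $x,y$ close to a single point $v$. If $v$ is not a leaf, regard it as a vertex. For distinct edges $e,e'$ at $v$, let $f_{ee'}$ equal $d(v,\cdot)$ on $e$, $-d(v,\cdot)$ on $e'$ and $0$ elsewhere, multiplied by a fixed cutoff around $v$. Then $f_{ee'}\in\mathcal K$, and $|f_{ee'}(x)-f_{ee'}(y)|=d(x,y)$ for a suitable pair of edges.

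If $v$ is a leaf, use the distance $z$ from $v$ as a coordinate, and let $x<y$. For $p\ge3$, take $f(z)=z^2$ times a fixed cutoff. For $p=2$, take $f(z)=y^{3/2}F(z/y)$, where $F$ is smooth, equals $z^2$ on $[0,1]$ and vanishes beyond $2$. The energies are bounded, and the squared increments are at least $(y-x)^2y^{\beta-2}$.

The bound on derivatives follows from Markov's inequality. Indeed, the part of a cell within distance $r$ of $(x,y)$ contains a disc of radius $\asymp r$, and $\gamma\lesssim m(x,r)$ there.

(c) The first two statements follow from (a), (b) and the symmetry of $\gamma$. Let $R_e\in(0,\infty]$ be the resistance between the endpoints of $e$ after $e$ is removed. The series and parallel laws give

$$
\gamma_1(x,y)=|x-y|-\frac{(x-y)^2}{l_e+R_e},\qquad x,y\in e.
$$

In particular $a_1=1$. Put $D_j(x)=g_j(x,x)$. Differentiating the last display twice in $x$, off the diagonal, gives

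$$
D_1''=\frac2{|G|}-\frac2{l_e+R_e}.
$$

If $R_e$ is finite, it is at most the length of any path that joins the endpoints and avoids $e$. Hence $l_e+R_e=|G|$ only if $G$ is a cycle. On any other graph, $D_1''$ is a non-zero constant on $e$.

For $p\ge2$, (1) gives $a_p=\sum_k\lambda_k^{-p}(\phi_k')^2$. On an edge, $(\phi_k')^2+\lambda_k\phi_k^2$ is constant and $(\phi_k^2)'''=-4\lambda_k(\phi_k^2)'$. Summing in the sense of distributions yields $a_p'=-D_{p-1}'$, and $D_j'''=-4D_{j-1}'$ for $j\ge2$. Therefore $a_p^{(2p-2)}=-(-4)^{p-2}D_1''$. ∎

For $t\ge1$, define the local width $h_t(x)$ of $C_t$ by $t\,m(x,h_t(x))=1$. Then $t^{-1/b}\lesssim h_t\le t^{-1/\beta}$.

**Lemma A.2.** *Put $z=d(x,y)/h_t(x)$. For some $c>0$,*

$$
(1+z)^{-\beta}\le\frac{h_t(y)}{h_t(x)}\le1+z,\qquad h_t(x)^j\,|\partial^jC_t(x,y)|\lesssim e^{-cz}.
$$

*Proof.* Write $h=h_t(x)$. Since $\delta$ is $1$-Lipschitz,

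$$
m\big(y,h(1+z)^{-\beta}\big)\le m(x,h)\le m\big(y,h(1+z)\big),
$$

which gives the first claim. Lemma A.1(b) with $r=h(1+z)$ gives $th^j|\partial^j\gamma|\lesssim(1+z)^\beta$. It also gives $t\gamma\gtrsim z$ for $z\ge1$. The chain rule completes the proof. ∎

## B Technical results

### B.1 Functions in the RKHS

The first lemma uses the power series of the exponential kernel, as does the proof of Theorem 4.1 in Filosi et al. (2026).

**Lemma B.1.** *The space $\mathcal A$ is a Banach algebra containing $\gamma(\cdot,y)$ for all $y\in G$. For every profile, $\mathcal A\subseteq\mathcal H_C$ and $\|f\|_C\lesssim\|f\|_W$ on $\mathcal A$.*

*Proof.* The space $W$ is a Banach algebra, and Leibniz's rule preserves the conditions defining $\mathcal A$. At a leaf, these say that the odd derivatives vanish. At a vertex of degree two, they say that the function is $C^{p-1}$. At a branching point, they involve only the orders zero and one.

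The series $g_p(x,x)=\sum_k\lambda_k^{-p}\phi_k(x)^2$ has its terms in $\mathcal A$ and converges in $C^{p-1}$ on each edge. Its sum is edgewise polynomial, so it lies in $\mathcal A$. Since $g_p(\cdot,y)\in\mathcal K$, we get $\gamma(\cdot,y)\in\mathcal A$.

Next, $\mathcal A$ is spanned by products of $p$ elements of $\mathcal K$. Indeed, let $e,e',e''$ be distinct edges at a branching point $v$, and let $2\le j<p$. Near $v$, the product $f_{ee'}^{\,j-1}f_{ee''}$ equals $d(v,\cdot)^j$ on $e$ and vanishes on the other edges. Subtracting multiples of such products from an element of $\mathcal A$ leaves an element of $\mathcal K$, and $1\in\mathcal K$.

Fix $o\in G$. Put $k(x,y)=\frac12(\gamma(x,o)+\gamma(y,o)-\gamma(x,y))$ and $w_t=e^{-t\gamma(\cdot,o)}$. The RKHS of $1+k$ is $\mathcal K$, so that of $(1+k)^p$ contains $\mathcal A$. Moreover,

$$
C_t(x,y)=w_t(x)\,w_t(y)\,e^{2tk(x,y)}.
$$

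Let $t$ range over a compact subset of $(0,\infty)$ of positive $\mu$-measure. Then $e^{2tk}-c(1+k)^p$ is positive semidefinite for a fixed $c>0$, and $1/w_t$ is bounded in $\mathcal A$. Writing $f=w_t\cdot(f/w_t)$ gives $u(f)^2\lesssim\|f\|_W^2\,C_t[u]$ for all $f\in\mathcal A$ and all $u$. Integrate with respect to $\mu$. ∎

When $\nu<\nu_c$ we need a better bound. Call an interval $I$ in an edge *admissible* if $d(I,V)\ge2|I|$. Write $jI$ for the concentric interval of length $j|I|$. Let $\Delta_I$ be the value of $\delta^{\beta-b}$ at the centre of $I$. Then $m(x,\ell)\asymp\Delta_I\ell^b$ for $x\in4I$ and $\ell\lesssim|I|$.

The next proof uses iterated bias correction, a familiar device in approximation by kernel mixtures (see, for instance, Kruijer et al., 2010).

**Lemma B.2.** *Let $\psi$ be regular with $\nu<\nu_c$, and let $\varepsilon>0$. If $I$ is admissible, $f\in W$ is supported in $I$ and $0<\ell\le|I|$, then*

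$$
\|f\|_C^2\lesssim\ell^{-\varepsilon}(\Delta_I\ell^b)^{-\nu}\Big(\ell^{-1}\|f\|_{L^2}^2+\ell^{2p-1}\|f^{(p)}\|_{L^2}^2\Big).
$$

*Proof.* Write $r=|I|$, $\Delta=\Delta_I$ and $|f|_j=\sum_{i\le j}\ell^{i-1/2}\|f^{(i)}\|_{L^2}$. Let $N=\lceil p/\varepsilon\rceil$. We first show that every smooth $f$ supported in $2I$ satisfies

$$
\|f\|_C^2\lesssim\ell^{-(1+b\nu)\varepsilon}(\Delta\ell^b)^{-\nu}\,|f|_{N+p}^2. \tag{4}
$$

By Lemma B.1, we may assume that $\ell$ is small.

*An approximate identity.* Put $h=\ell^{1+\varepsilon}$ and $T=1/(\Delta h^b)$, and let $t\in[T,2T]$. Then $h_t\asymp h$ on $4I$. Define

$$
Qf(x)=\frac1h\int C_t(x,y)w(y)f(y)\,\mathrm dy,\qquad \frac1{w(y)}=\int_{\mathbb R}e^{-th^ba_p(y)|z|^b}\mathrm dz.
$$

Let $\zeta$ be smooth, equal to $1$ near $0$ and supported in $[-\frac12,\frac12]$. Define $Q_0f$ on the edge by inserting the factor $\zeta(N(y-x)/r)$ in the first integral, and set it to zero on the other edges. Thus $Q_0$ enlarges supports by at most $r/(2N)$, and

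$$
Q_0f(x)=\int k(x,z)f(x+hz)\,\mathrm dz,\qquad k(x,z)=\zeta\Big(\frac{Nhz}r\Big)w(x+hz)\,e^{-th^b|z|^b\Lambda(x,x+hz)}.
$$

On both triangles of $4I\times4I$ we have $\Lambda\asymp\Delta$. Markov's inequality gives $r^j|\partial^j\Lambda|\lesssim\Delta$ there. The kernel $k_0(x,z)=w(x)e^{-th^ba_p(x)|z|^b}$ has integral one in $z$. For $x\in3I$ and fixed $z\ne0$, it follows that

$$
r^j|\partial_x^jk|\lesssim e^{-c|z|},\qquad r^j|\partial_x^j(k-k_0)|\lesssim\frac hr\,e^{-c|z|}.
$$

Now write

$$
(f-Q_0f)(x)=f(x)\int(k_0-k)\,\mathrm dz+\int k(x,z)\big(f(x)-f(x+hz)\big)\mathrm dz.
$$

Leibniz's rule and Minkowski's inequality give $|f-Q_0f|_j\lesssim\ell^\varepsilon|f|_{j+1}$, as long as the supports stay in $3I$.

*Iteration.* Put $f_0=f$, $f_{i+1}=f_i-Q_0f_i$ and $F=\sum_{i<N}f_i$. The functions $f_0,\dots,f_N$ are supported in $3I$, and

$$
f=QF+f_N-(Q-Q_0)F.
$$

We estimate the three terms.

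- By Lemma A.2 and Schur's test,
$$
\|QF\|_{C_t}^2=h^{-2}\iint C_t(x,y)\,(wF)(x)\,(wF)(y)\,\mathrm dx\,\mathrm dy\lesssim h^{-1}\|F\|_{L^2}^2\lesssim\ell^{-\varepsilon}|f|_N^2 .
$$
- We have $f_N\in\mathcal A$ and $\|f_N\|_W\lesssim\ell^{\varepsilon N-p}|f|_{N+p}\lesssim|f|_{N+p}$.
- The kernel of $Q-Q_0$ vanishes unless $d(x,y)\gtrsim r$. Lemma A.2, based at $y$, gives $\|(Q-Q_0)F\|_W\lesssim h^{-p-1}e^{-cr/h}\|F\|_{L^1}$. This is $O(|f|_N)$ because $r/h\ge\ell^{-\varepsilon}$. The function lies in $\mathcal A$, since near $V$ it is a superposition of the functions $C_t(\cdot,y)\in\mathcal A$.

Applying Lemma B.1 to the last two terms, we obtain for every $u$

$$
u(f)^2\lesssim|f|_{N+p}^2\big(\ell^{-\varepsilon}C_t[u]+C[u]\big).
$$

Regularity gives $\mu([T,2T])\asymp T^{-\nu}$ for large $T$. The $\mu$-average of $C_t[u]$ over $[T,2T]$ is therefore $O(T^\nu C[u])$. This proves (4).

*General $f$.* Let $\varphi$ be smooth and supported in $[-\frac12,\frac12]$, with integral one and vanishing moments of orders $1,\dots,p-1$. Put $\ell_i=2^{-i}\ell$ and $\varphi_i=\ell_i^{-1}\varphi(\cdot/\ell_i)$. Then, pointwise,

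$$
f=f*\varphi_0+\sum_{i\ge0}f*(\varphi_{i+1}-\varphi_i).
$$

All terms are smooth and supported in $2I$. The first has $|\cdot|_{N+p}\lesssim\ell^{-1/2}\|f\|_{L^2}$. The $i$-th summand, measured at scale $\ell_i$, has $|\cdot|_{N+p}\lesssim\ell_i^{p-1/2}\|f^{(p)}\|_{L^2}$. Apply (4) to each term. As $b\nu<2p-1$, the norms form a convergent geometric series for small $\varepsilon$. Renaming $\varepsilon$ gives the claim. ∎

We now extend the estimate across the vertices. For $t\ge1$, define a Hilbert norm on $W$ by

$$
N_t(f)^2=\sum_{j=0}^p\int_Gh_t(x)^{2j-1}f^{(j)}(x)^2\,\mathrm dx .
$$

**Lemma B.3.** *For every profile, $\|f\|_C^2\lesssim\|f\|_W^2\lesssim t^{\nu_c}N_t(f)^2$ on $\mathcal A$. For a regular profile and any $\varepsilon>0$,*

$$
\|f\|_C^2\lesssim t^{\nu_*+\varepsilon}N_t(f)^2,\qquad f\in\mathcal A,\ t\ge1 .
$$

*Proof.* The first claim follows from Lemma B.1 and $t^{-1/b}\lesssim h_t\le1$. For the second, we may therefore assume that $\nu<\nu_c$, that $t$ is large, and that $N_t(f)=1$.

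For $v\in V$, put $r_v=h_t(v)$. Let $\zeta_v$ be a fixed smooth function of $d(v,\cdot)/r_v$, equal to $1$ up to distance $r_v/2$ and to $0$ beyond $r_v$. Complete these functions to a partition of unity with $O(\log t)$ functions $\zeta_I$. Each $\zeta_I$ is supported in an admissible interval $I$ outside the balls of radius $r_v/4$, with $|I|\asymp d(I,V)$ and $|\zeta_I^{(j)}|\lesssim|I|^{-j}$.

By Lemma A.2, $h_t\lesssim|I|$ on $I$, so $h_t\asymp(t\Delta_I)^{-1/b}$ there. Lemma B.2 with $\ell\asymp h_t$ gives $\|\zeta_If\|_C^2\lesssim t^{\nu+\varepsilon}$.

Now fix $v$ and write $r=r_v$. Let $\beta_v=\beta$ if $v$ is a leaf and $\beta_v=b$ otherwise, and put $q=\beta_v\nu/2$. Then $t^{\nu/2}\asymp r^{-q}$, and $h_t\asymp r$ on the support of $\zeta_v$. It remains to show that

$$
\|\zeta_vf\|_C\lesssim r^{-q-\varepsilon}. \tag{5}
$$

If $q\ge p-\frac12$, this follows from $\|\zeta_vf\|_W\lesssim r^{1/2-p}$.

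Let $q<p-\frac12$. Near $v$, write $f=\sum_{j<p}P_j+R$, where $P_j$ is the edgewise Taylor term of degree $j$. By the trace inequality, its coefficients are $O(r^{-j})$. Each $P_j$ satisfies the conditions defining $\mathcal A$ at $v$.

Cut these functions smoothly into pieces supported in admissible intervals of length $\asymp\rho$ at distance $\asymp\rho$ from $v$. Here $\rho$ is dyadic, with boundedly many pieces for each $\rho$. On such an interval $\Delta_I\rho^b\asymp\rho^{\beta_v}$. Taylor's formula and Lemma B.2 with $\ell\asymp\rho$ bound the $\mathcal H_C$-norm of a piece by a constant times

$$
\rho^{-q-\varepsilon}(\rho/r)^{p-1/2}\quad\text{for }\zeta_vR,\qquad\qquad\rho^{-q-\varepsilon}(\rho/r)^j\quad\text{for }P_j .
$$

For small $\varepsilon$, summing over $\rho\lesssim r$ gives the bound in (5) for $\zeta_vR$, and for $\zeta_vP_j$ when $j>q$.

When $j\le q$, let $\bar\zeta$ be a cutoff around $v$ that does not depend on $t$, and write $\zeta_vP_j=\bar\zeta P_j-(\bar\zeta-\zeta_v)P_j$. The first term has norm $O(r^{-j})$ by Lemma B.1. The second consists of pieces with $r\lesssim\rho\lesssim1$, whose norms sum to $O(r^{-q-\varepsilon})$. This proves (5). The triangle inequality concludes the proof, after renaming $\varepsilon$. ∎

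### B.2 Hilbert–Schmidt estimates

We write $\|\cdot\|_{C\otimes C}$ for the norm of $\mathcal H_C\otimes\mathcal H_C$. The space $W_0=\bigoplus_eH_0^p(0,l_e)$ has finite codimension in both $\mathcal K$ and $\mathcal A$.

**Lemma B.4.** *If $\psi$ is regular and $\nu<\nu_-$, then $g_p\in\mathcal H_C\otimes\mathcal H_C$.*

*Proof.* Let $J:\mathcal K\to\mathcal H_C$ be the inclusion. The kernel of $JJ^*$ is $1+g_p$, and $1\in\mathcal H_C$. It is thus enough to show that the singular values of $J$ lie in $\ell^4$. We may restrict $J$ to $W_0$.

Take a smooth partition of unity $(\zeta_I)$ on $G\setminus V$, with admissible intervals satisfying $|I|\asymp d(I,V)$ and boundedly many intervals of each dyadic size. Put $J_If=\zeta_If\in\mathcal H_C$. Taylor's formula gives $\|(\zeta_If)^{(p)}\|_{L^2}\lesssim\|f\|_W$ on $W_0$, uniformly in $I$.

Divide $I$ into $k$ parts of length $\ell=|I|/k$. Require $\zeta_If$ and its first $p-1$ derivatives to vanish at the division points. This defines a subspace of codimension at most $p(k-1)$, on which $\|\zeta_If\|_{L^2}\lesssim\ell^p\|f\|_W$. Since $\Delta_I|I|^b\gtrsim|I|^\beta$, Lemma B.2 bounds the singular values of $J_I$ by

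$$
s_{p(k-1)+1}(J_I)^2\lesssim|I|^{\,2p-1-\beta\nu-\varepsilon}\;k^{-(2p-1-b\nu-\varepsilon)} .
$$

The condition $\nu<\nu_-$ says that $2p-1-\beta\nu>0$ and $2p-1-b\nu>\frac12$. For small $\varepsilon$, the Schatten $4$-norms of the $J_I$ are therefore finite and summable. The sum of the $J_I$ is $J|_{W_0}$. ∎

**Lemma B.5.** *The kernel $E_t=C_t-2tg_p$ belongs to $\mathcal A\otimes\mathcal A$ for all $t\ge0$, and*

$$
\|E_t\|_{W\otimes W}\lesssim(1+t)^{\nu_+}.
$$

*If $\psi$ is regular and $\varepsilon>0$, then*

$$
\|E_t\|_{C\otimes C}\lesssim(1+t)^{\theta_*+\varepsilon}\ \text{ when }\nu\ge\nu_-,\qquad\|C_t\|_{C\otimes C}\lesssim(1+t)^{\theta_*+\varepsilon}\ \text{ when }\nu<\nu_- .
$$

*Proof.* By Lemma A.1(a), the analytic expressions for $E_t$ on the two triangles of $e\times e$ differ by

$$
-2e^{-t\Pi_e}\sinh\big(tk_p(x-y)^{2p-1}\big)+2tk_p(x-y)^{2p-1}=O(|x-y|^{2p}).
$$

Hence $E_t$ is $C^{2p-1}$ on $e\times e$, and its weak derivatives up to order $2p$ are the cellwise ones. So $E_t\in W\otimes W$, with norm bounded for $t\le1$. All its sections lie in $\mathcal A$ by Lemma B.1, and therefore $E_t\in\mathcal A\otimes\mathcal A$.

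For $1\le t\le t'\le2t$, put

$$
F=E_t-\frac t{t'}E_{t'}=C_t-\frac t{t'}C_{t'} .
$$

By Lemma A.2, the squared norm of $F$ in the tensor square of $(\mathcal A,N_t)$ is

$$
\sum_{i,j\le p}\iint h_t(x)^{2i-1}h_t(y)^{2j-1}|\partial_x^i\partial_y^jF|^2
\lesssim\iint\frac{e^{-c\,d(x,y)/h_t(x)}}{h_t(x)^2}\,\mathrm dy\,\mathrm dx
\lesssim\int\frac{\mathrm dx}{h_t(x)}\lesssim t^{1/b}.
$$

Applying Lemma B.3 in each variable gives

$$
\Big\|\frac{E_t}t-\frac{E_{t'}}{t'}\Big\|_{W\otimes W}\lesssim t^{\nu_+-1},\qquad\Big\|\frac{E_t}t-\frac{E_{t'}}{t'}\Big\|_{C\otimes C}\lesssim t^{\theta_*-1+\varepsilon}. \tag{6}
$$

Sum (6) over dyadic steps from $1$ to $t$. Since $\nu_+>1$, this gives the first bound of the lemma. It also gives $\|E_t\|_{C\otimes C}\lesssim(1+t)^{\theta_*+\varepsilon}$ whenever $\theta_*\ge1$, and in particular when $\nu\ge\nu_-$.

Let $\nu<\nu_-$. If $\theta_*\ge1$ or $t\le1$, the bound on $C_t=E_t+2tg_p$ follows from Lemma B.4. If $\theta_*<1$ and $t\ge1$, take $\varepsilon<1-\theta_*$ and sum (6) over dyadic steps from $t$ to infinity. The sum of the increments is $C_t/t$, because $C_{t'}/t'\to0$ pointwise. ∎

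### B.3 Finite differences

Call a family $(u_i)$ of finitely supported signed measures *$M$-Bessel* if the matrix $(C[u_i,u_j])$ has norm at most $M$ on $\ell^2$.

**Lemma B.6.** *Let $C,\tilde C$ be any continuous covariances with equivalent laws, and put $F=C-\tilde C$.*

*(a) Every $M$-Bessel family satisfies $\sum_iF[u_i]^2\le M^2\|F\|_{C\otimes C}^2$. Uniformly over $M$-Bessel families with $N$ elements, $\sum_i|F[u_i]|=o(\sqrt N)$.*

*(b) If $C[u_i]$ is bounded and $u_i(C(\cdot,y))\to0$ for $y$ in a dense set, then $F[u_i]\to0$.*

*Proof.* Identify $u$ with $\int C(\cdot,y)\,u(\mathrm dy)\in\mathcal H_C$. Then $F[u]=\langle Tu,u\rangle$ for a Hilbert–Schmidt operator $T$. The map $\Phi:(\xi_i)\mapsto\sum_i\xi_iu_i$ has squared norm at most $M$, and the numbers $F[u_i]$ form the diagonal of $\Phi^*T\Phi$. This gives the first bound.

For the second, write $T=T_1+T_2$, with $T_1$ of finite rank and $\|T_2\|_{\rm HS}\le\varepsilon$. Then $\sum_i|F[u_i]|\le M\|T_1\|_{\rm tr}+M\varepsilon\sqrt N$.

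In (b), $u_i\to0$ weakly and $T$ is compact. ∎

Fix an integer $n>2p$ that exceeds $p$ times the degree of every polynomial in Lemma A.1(a). When two orders are compared, choose $n$ to work for both. Put $w_i=(-1)^i\binom ni$, and for $[x,x+nh]$ contained in an edge define

$$
u_{x,h}(f)=\sum_{i=0}^nw_if(x+ih).
$$

By Lemma A.1(a),

$$
-\gamma[u_{x,h}]=2g_p[u_{x,h}]=Bh^{2p-1},\qquad B=-k_p\sum_{i,j}w_iw_j|i-j|^{2p-1}.
$$

We have $B>0$, because $u_{x,h}$ annihilates the constants but not $\mathcal K$. For $k\ge2$, we have $\gamma^k=\Pi_e^k+O(h^{2p})$ on the support of $u_{x,h}\otimes u_{x,h}$, and $\Pi_e^k[u_{x,h}]=O(h^{2n})$. Hence, for any polynomial $\Pi$ and uniformly on the closed edge,

$$
\Pi(\gamma)[u_{x,h}]=-\Pi'(0)Bh^{2p-1}+O(h^{2p}). \tag{7}
$$

**Lemma B.7.** *Let $D$ be a linear combination of regular profiles and of the function $s$. Define its coefficients, its slope $S$ and its index $\theta$ through (3). The following hold as $h\to0$, uniformly for $x$ in a compact interval inside an edge.*

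- *If $\theta>\nu_+$, then $D(\gamma)[u_{x,h}]=SBh^{2p-1}+o(h^{2p-1/2})$.*
- *If $p=\theta=1$, then $D(\gamma)[u_{x,h}]\sim c_1Bh\log(1/h)$.*
- *In all other cases,*
$$
D(\gamma)[u_{x,h}]=SBh^{2p-1}+c_\theta A_\theta\,a_p(x)^\theta h^{b\theta}+o(h^{b\theta}),
$$
*where $A_\theta=\sum_{i,j}w_iw_je_\theta(|i-j|^b)$ is non-zero, and is positive if $\theta\le\nu_c$.*

*Proof.* Combine (3) and (7) with $\gamma(x+ih,x+jh)=a_p(x)h^b|i-j|^b(1+O(h))$. For non-integer $\theta$, the function $e_\theta$ is homogeneous. For integer $\theta$, rescaling produces an extra multiple of

$$
h^{b\theta}\log\big(a_p(x)h^b\big)\Big(\sum_{i,j}w_iw_j|i-j|^{b\theta}+O(h)\Big).
$$

If $b=2$, the sum vanishes, since $\theta<n$. If $b=1$, the only integer to consider is $\theta=1$, which gives the second case.

For $b=2$, the same vanishing of moments gives

$$
A_\theta=\int_0^\infty\sum_{i,j}w_iw_je^{-t(i-j)^2}\,t^{-\theta-1}\mathrm dt>0.
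$$

For $b=1$, we have $A_\theta=\Gamma(-\theta)\sum_{i,j}w_iw_j|i-j|^\theta$. The sum is negative, because $|x-y|^\theta$ is strictly conditionally negative definite for $0<\theta<2$. ∎

In particular, a regular model satisfies

$$
C[u_{x,h}]\sim A(x)h^{b\nu_*},\qquad A(x)=\mathbf 1_{\{\nu\le\nu_c\}}c_\nu A_\nu a_p(x)^\nu+\mathbf 1_{\{\nu\ge\nu_c\}}S(\psi)B>0. \tag{8}
$$

We also need a bound off the diagonal. Expand $\partial_x^n\partial_y^n\psi(\gamma)$ by the chain rule, for $x\ne y$ on one edge. A term containing $\psi^{(k)}(\gamma)$ has $k$ further factors, each a derivative of $\gamma$. For $k\le p$, one of these vanishes by the choice of $n$. For $k>p\ge\nu_*$, the bound $\mu([t,\infty))\lesssim t^{-\nu_*}$ gives $|\psi^{(k)}(\gamma)|\lesssim\gamma^{\nu_*-k}$. Lemma A.1(b) gives $|\partial^j\gamma|\lesssim\gamma|x-y|^{-j}$. Consequently, if the intervals $[x,x+nh]$ and $[x',x'+nh']$ of one edge are a distance $\rho>0$ apart, then

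$$
|C[u_{x,h},u_{x',h'}]|\lesssim(hh')^n\rho^{-2n}\sup\gamma^{\nu_*}, \tag{9}
$$

the supremum being taken over the product of the two intervals.

**Lemma B.8.** *Let $C$ come from a regular model, and let $\tilde C$ be any continuous covariance. Suppose that $|(C-\tilde C)[u_{x,h}]|\gtrsim h^{b\theta_*}$ for all $x$ in some interval inside an edge and all small $h$. Then the two laws are orthogonal.*

*Proof.* Take $N\asymp1/h$ points $x_i$ in a compact subinterval, with spacing $2nh$, and put $u_i=h^{-b\nu_*/2}u_{x_i,h}$. By (8) and (9),

$$
|C[u_i,u_j]|\lesssim(1+|i-j|)^{b\nu_*-2n}.
$$

These families are therefore $M$-Bessel for a fixed $M$. Since $b\theta_*=b\nu_*+\frac12$, the hypothesis gives $\sum_i|(C-\tilde C)[u_i]|\gtrsim Nh^{1/2}\asymp\sqrt N$. By Lemma B.6(a), the laws are not equivalent. ∎

## C Proofs of the main results

### C.1 Proof of Theorem 3.1

Write $\tilde C=\tilde\psi(\gamma_{\tilde p})$.

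**Sufficiency.** Assume conditions 1–3. By condition 2, either the two indices are equal or both exceed $\nu_+$. The conditions are thus symmetric in the two models, and it suffices to show that $C-\tilde C\in\mathcal H_C\otimes\mathcal H_C$.

The coefficients agree up to $\theta_*+\varepsilon$ for some $\varepsilon>0$. Hence $\eta=\mu-\tilde\mu$ has a finite absolute moment of that order. If $\nu<\nu_-$, write $C-\tilde C=\int C_t\,\eta(\mathrm dt)$. If $\nu\ge\nu_-$, then $\theta_*\ge1$ and $\int t\,\mathrm d\eta=S(\psi)-S(\tilde\psi)=0$, so that $C-\tilde C=\int E_t\,\eta(\mathrm dt)$. In both cases Lemma B.5 gives

$$
\|C-\tilde C\|_{C\otimes C}\lesssim\int(1+t)^{\theta_*+\varepsilon}\,|\eta|(\mathrm dt)<\infty .
$$

This argument applies to cycles as well.

From now on, assume that the laws are equivalent and that $G$ is not a cycle.

**Necessity of condition 1.** By Lemma B.8, the two models have the same exponent in (8), say $2\theta$, and the same function $A$. Suppose that $p<\tilde p$. Then $2\theta\le2p-1<2\tilde p-1$, and (8) gives

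$$
k_1a_{\tilde p}(x)^\theta=k_2a_p(x)^\theta+k_3
$$

inside an edge, for constants $k_1>0$, $k_2$ and $k_3$. This includes $p=1$, since $a_1=1$. Continue both sides analytically along a complex ray that avoids the zeros of the two polynomials. By Lemma A.1(c), the left side grows like $|x|^{(2\tilde p-2)\theta}$, whereas the right side is $O(|x|^{(2p-2)\theta})$. This is impossible. By symmetry, $p=\tilde p$.

**Necessity of condition 2.** Put $D=\psi-\tilde\psi$, and suppose that its index $\theta$ is at most $\theta_*$. We claim that $|D(\gamma)[u_{x,h}]|\gtrsim h^{b\theta}$ on some interval, which contradicts Lemma B.8.

For $p=\theta=1$, the claim is immediate from Lemma B.7. If $b\theta\ne2p-1$, the two main terms in that lemma have different orders and cannot cancel. If $b\theta=2p-1$ and $p\ge2$, their joint coefficient is $S(D)B+c_\theta(D)A_\theta a_p(x)^\theta$. It is bounded away from zero on some interval, because $a_p$ is not constant.

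**Necessity of condition 3.** We now know that the index of $D$ exceeds $\theta_*$. Suppose that $\nu\ge\nu_-$ and $S(D)\ne0$.

If $\nu\ge\nu_c-\frac1{2b}$, then $b\theta_*\ge2p-1$. Lemma B.7 gives $D(\gamma)[u_{x,h}]\sim S(D)Bh^{2p-1}$, which contradicts Lemma B.8.

Otherwise $p\ge2$, $G$ has a leaf, and $\nu_*=\nu\ge\nu_-=(2p-1)/\beta$. Use the distance from a leaf as the coordinate on its edge. By (3), $D$ is a polynomial plus $O(s^{\theta_*})$. There are two cases.

*Case $\nu>1$.* Here $\psi$ is a polynomial plus $O(s^{\nu_-})$. Indeed, either $\nu>\nu_-$, or $p\ge3$ and $\nu=\nu_-$ is not an integer. On the support of $u_{0,h}\otimes u_{0,h}$ we have $\gamma\lesssim h^\beta$. By (7),

$$
C[u_{0,h}]\lesssim h^{2p-1},\qquad D(\gamma)[u_{0,h}]\sim S(D)Bh^{2p-1}.
$$

For any $y$ other than the leaf, $C(\cdot,y)$ is smooth near the leaf, so $u_{0,h}(C(\cdot,y))=O(h^n)$. The measures $h^{1/2-p}u_{0,h}$ then contradict Lemma B.6(b).

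*Case $\nu=1$.* Here $p=2$, $\beta=3$ and $\theta_*=5/4$. For large $i$, put

$$
x_i=e^{-\sqrt i},\qquad h_i=\frac{x_{i-1}-x_i}{2n}\asymp\frac{x_i}{\sqrt i},\qquad m_i=x_ih_i^2,\qquad u_i=m_i^{-1/2}u_{x_i,h_i}.
$$

We show that $(u_i)$ is a Bessel family. On the support of $u_i\otimes u_i$ we have $\gamma\lesssim m_i$, so $\gamma\log\gamma=\gamma\log m_i+O(m_i)$. Since $\psi(s)=\psi(0)+c_1s\log s+O(s)$,

$$
C[u_i]\lesssim1+\frac{h_i^3|\log m_i|}{m_i}\lesssim1 .
$$

For $i<j$, let $\rho$ be the distance between $[x_i,x_i+nh_i]$ and $[x_j,x_j+nh_j]$. The steps $h_i$ decrease, and consecutive ones are comparable. Hence $\rho\gtrsim h_i$ and $\rho\gtrsim(j-i)h_j$. On the product of the two intervals $\gamma\lesssim x_i\rho^2$, and we also have $x_i/x_j\lesssim h_i/h_j$. So (9) gives

$$
|C[u_i,u_j]|\lesssim\Big(\frac{h_ih_j}{\rho^2}\Big)^{n-1}\Big(\frac{x_i}{x_j}\Big)^{1/2}\lesssim\Big(\frac{h_i}\rho\Big)^{n-1/2}\Big(\frac{h_j}\rho\Big)^{n-3/2}\lesssim(j-i)^{3/2-n}.
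$$

The family is thus Bessel. On the other hand, (7) gives

$$
D(\gamma)[u_i]=\frac{S(D)Bh_i^3+O(m_i^{5/4})}{m_i}\sim S(D)B\,\frac{h_i}{x_i}.
$$

This is of exact order $i^{-1/2}$, so it is not square summable. That contradicts Lemma B.6(a). ∎

### C.2 Proofs of Corollaries 3.1 and 3.2

The profile $\sigma^2M_\nu(\kappa\sqrt s)$ has mixing density

$$
\frac{\sigma^2(\kappa^2/4)^\nu}{\Gamma(\nu)}\,t^{-\nu-1}e^{-\kappa^2/(4t)} .
$$

It is regular, with exponents $\nu,\nu+1,\dots$ and $c_\nu=\sigma^2(\kappa^2/4)^\nu/\Gamma(\nu)$.

If $\nu\le\nu_+$, then $\nu\le\theta_*<\nu+1$. Condition 2 of Theorem 3.1 then says that $\tilde\nu=\nu$ and $\tilde\sigma^2\tilde\kappa^{2\nu}=\sigma^2\kappa^{2\nu}$. In that case

$$
S(\psi)-S(\tilde\psi)=c_\nu\int_0^\infty t^{-\nu}\big(e^{-\kappa^2/(4t)}-e^{-\tilde\kappa^2/(4t)}\big)\mathrm dt,
$$

which vanishes only for $\kappa=\tilde\kappa$. If $\nu>\nu_+$, condition 2 says that $\tilde\nu>\nu_+$, and $S(\psi)=\sigma^2\kappa^2/(4(\nu-1))$. This proves Corollary 3.1.

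For $\omega<1/2$, the mixing density of $\sigma^2M_\omega(\kappa s)$ is $\sigma^2\kappa^{2\omega}(t^2-\kappa^2)^{-\omega-1/2}\mathbf 1_{\{t>\kappa\}}$, up to a factor depending only on $\omega$. Its exponents are $2\omega,2\omega+2,\dots$. Its slope is zero, because the series of $M_\omega$ has no linear term. For $\omega=1/2$, the index is infinite and the slope is $\sigma^2\kappa$. Theorem 3.1 now gives Corollary 3.2. ∎

### C.3 Proof of Theorem 4.1

By Lemma B.5, $C-2Sg_p=\int E_t\,\mathrm d\mu\in\mathcal A\otimes\mathcal A$.

Let $C_X$ be the covariance of $X_p$. Up to finite-rank elements of $\mathcal A\otimes\mathcal A$, the kernels $C_X$ and $1+g_p$ are the reproducing kernels of $W_0$ for two equivalent norms. The squares of these norms differ by $\int f^2-|G|^{-2}(\int f)^2$. This form is of trace class, because the inclusion $W_0\to L^2(G)$ is Hilbert–Schmidt. Hence $C_X-g_p\in\mathcal A\otimes\mathcal A$.

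It follows that $C-2SC_X\in\mathcal A\otimes\mathcal A$, and so $\mathcal H_C\subseteq\mathcal A$. Lemma B.1 gives the reverse inclusion, and Theorem 2.1 concludes the proof. ∎

### C.4 Proof of Theorem 4.2

The kernel $\tilde C=\tau^{-2}(1+g_\alpha)$ and the covariance of $U$ are both diagonal in the eigenbasis of $L$, with positive eigenvalues. For $k\ge1$, the ratio of their eigenvalues is $(1+\kappa^2/\lambda_k)^\alpha=1+O(k^{-2})$. The two laws are therefore equivalent, and we may replace $U$ by the field with covariance $\tilde C$.

Under conditions 1–3, we have $\mathcal H_C=\mathcal A=\mathcal K=\mathcal H_{\tilde C}$. Section C.3 gives $C-\tilde C\in\mathcal A\otimes\mathcal A$. This proves sufficiency.

Conversely, suppose that the laws are equivalent, that the model is regular and that $G$ is not a cycle. The quantity $\tilde C[u_{x,h}]$ is a positive constant times $h^{2\alpha-1}$. By (8) and Lemma B.8, $b\nu_*=2\alpha-1$ and $A$ is constant. For $p=1$, we have $b\nu_*\le1$, so $\alpha=1$. For $p\ge2$, a constant $A$ forces $\nu>\nu_c$ by Lemma A.1(c), so again $\alpha=p$.

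Now $(C-\tilde C)[u_{x,h}]=D(\gamma)[u_{x,h}]$, where $D(s)=\psi(s)+\tau^{-2}s/2$. The argument for condition 2 in Section C.1 gives $\nu>\theta_*$. This means $\nu>\nu_+$, so the moment condition holds. The first step in the argument for condition 3 gives $S(D)=0$, that is, $\tau^{-2}=2S(\psi)$. Finally, $\mathcal A=\mathcal H_C=\mathcal H_{\tilde C}=\mathcal K$, which is the remaining condition. ∎

### C.5 Proof of Corollary 4.1

Choose $u_1,\dots,u_N$, supported on the sites, that are orthonormal for $2SC_X$ and orthogonal for $C$. Then

$$
\frac{\hat S_N}S=\frac1N\sum_{i=1}^N(1+\eta_i)\xi_i^2,\qquad\eta_i=(C-2SC_X)[u_i],
$$

where the $\xi_i$ are independent standard normal variables. Theorem 4.1 and Lemma B.6(a), applied with $2SC_X$ as the reference covariance, give $\sum_i|\eta_i|=o(\sqrt N)$. Hence $N^{-1/2}\sum_i\eta_i\xi_i^2\to0$ in mean, and the central limit theorem gives the claim. For $p\le2$, Theorem 4.2 allows the same argument with the Whittle–Matérn covariance. ∎
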